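# Curvelet-Wavelet Regularized Compressed Sensing Below the Sparsity of Either Frame

Claude

*Autonomous unpublished manuscript*

**Abstract**

Plonka and Ma proposed to recover an image from incomplete measurements by minimizing $\|\Lambda_c\Psi_cu\|_1+\|\Lambda_w\Psi_wu\|_1$, where $\Psi_c$ and $\Psi_w$ are a curvelet and a wavelet transform. They left open the choice of the diagonal weights $\Lambda_c,\Lambda_w$. We draw the weights and the measurement matrix together, at random and independently of the image. The model can then work with polynomially fewer measurements than the image has significant coefficients in either frame. Our results concern band-limited frames on the torus, and the guarantees hold for each fixed image with probability at least $0.9$.

First, consider an image in the band $R\le|\xi|\le2R$ with $s_c$ significant curvelet and $s_w$ significant wavelet coefficients. If $D=(s_cs_w/\sqrt R)^{2/3}\ge1$, it is stably recovered from $O(D\log^2R)$ measurements. For $R^\varepsilon\le D\le\min\{s_c,s_w\}$ and large $R$, every method needs $R^{-\varepsilon}D$ measurements, while scalar weights or Fourier measurements need $R^{-\varepsilon}\min\{s_c,s_w\}$.

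Second, images that are $C^\infty$ apart from a $C^\beta$ edge, $1<\beta\le2$, are recovered from $m$ measurements with $L^1$ error $O(m^{-\beta+\varepsilon})$, by a design that does not depend on $\beta$. The exponent is optimal among noise-stable methods. For $\beta<2$ it exceeds the worst-case exponent of the squared $m$-term coefficient tails in each of the two frames.

**Keywords:** compressed sensing, simultaneous sparsity, weighted $\ell_1$ minimization, curvelets, wavelets, incidence estimates

## 1 Introduction

### 1.1 Background

Up to logarithms, compressed sensing recovers a signal with $s$ significant frame coefficients from $s$ random linear measurements [6, 11]. For images, no single frame is best. Wavelets suit points, and curvelets suit smooth edges [5]. Plonka and Ma [19] therefore penalized both sets of coefficients at once. They solved the resulting problem by split Bregman iteration and observed better reconstructions than with thresholding in one frame. They gave no recovery guarantee, used multiples of the identity as weights, and asked for an optimal choice of the weights.

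Later theory suggests that little can be gained. Oymak, Jalali, Fazel, Eldar and Hassibi [18] showed, for Gaussian and several other measurement ensembles, that a combination of norms obeys the lower bound of the best single norm; see also [13]. For certain signals that are sparse in two bases, Oymak and Hassibi [17] reduced a logarithmic factor. Their bound is still at least as large as the sparsity.

In this paper we show that the model of [19] does gain a power of the resolution, provided that its weights are matched to the measurements. We determine the size of the gain for two classes of images.

### 1.2 The two-frame model

Let $(\gamma_t)$ and $(\psi_p)$ be real Parseval frames of $L^2(\mathbb T^2)$, $\mathbb T^2=\mathbb R^2/\mathbb Z^2$, consisting of band-limited curvelets and wavelets. Their localization properties are listed in Section 3.

Let $H$ be the space of real trigonometric polynomials with spectrum in a given disc or annulus. We keep the finitely many atoms of those scales that meet this spectrum, and denote the two analysis operators on $H$ by $\Psi_c,\Psi_w$. The matrix $G=(\langle\gamma_t,\psi_p\rangle)_{t,p}$ satisfies

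$$\|G\|\le1,\qquad\Psi_c=G\Psi_w,\qquad\Psi_w=G^T\Psi_c.\tag{1.1}$$

Given a linear map $\Phi:H\to\mathbb R^m$ and data $f$ with $\|f-\Phi x\|_2\le\zeta$, we estimate $x\in H$ by

$$\operatorname*{argmin}_{u\in H}\{J(u):\|f-\Phi u\|_2\le\zeta\},\qquad J(u)=\|\Lambda_c\Psi_cu\|_1+\|\Lambda_w\Psi_wu\|_1.\tag{1.2}$$

For $\zeta=0$ this is the reconstruction model of [19], which is a linear program.

### 1.3 Results and related work

**Images that are sparse in both frames.** In the band $R\le|\xi|\le2R$, the relevant quantity for sparsities $s_c$ and $s_w$ is

$$D=\Big(\frac{s_cs_w}{\sqrt R}\Big)^{2/3}.\tag{1.3}$$

If $D\ge1$, then $O(D\log^2R)$ measurements suffice for (1.2) (Theorem 4.1). For example, $s_c=s_w=R^{1/2}$ gives $D=R^{1/3}$. In the range $R^\varepsilon\le D\le\min\{s_c,s_w\}$ this is optimal for all decoders, up to a factor $R^{\varepsilon}$ and the logarithms. In the same range, the gain is impossible with scalar weights, whatever the measurements. It is also impossible with Fourier measurements, whatever the decoder (Theorem 4.2).

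**Images with edges.** For images that are $C^\infty$ apart from a $C^\beta$ edge, $1<\beta\le2$, one design achieves the $L^1$ error $O(m^{-\beta+\varepsilon})$ for every $\beta$ (Theorem 5.1). After clipping the gray values, the squared $L^2$ error obeys the same bound. For $\beta<2$, the energy outside the $m$ largest coefficients can be as large as $m^{-1}$ for wavelets and $m^{-2\beta/(4-\beta)}$ for curvelets (Proposition 5.2). At $\beta=4/3$, neither frame does better than $m^{-1}$ in this sense, while the two-frame model gives $m^{-4/3+\varepsilon}$.

Both guarantees use designed measurements, and they hold for each fixed image with probability at least $0.9$. The gain comes from structures between points and curvelets, such as short edge segments, which occupy many coefficients in both frames.

Section 2 contains the design and a general recovery criterion. Section 3 proves the geometric estimates, which are applied in Sections 4 and 5.

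The closest earlier result that we know is due to Bahmani and Romberg [3]. They avoid the barrier of [18] for sparse low-rank matrices, using nested measurements and a two-stage decoder. Our measurements are also nested, and rescaling coordinates at random before compressing them is familiar from precision sampling [2]. Our sampling estimate follows Talagrand's method [20]. The new step is a decomposition that passes coefficients back and forth between the frames (Lemma 2.2). It lets us use the geometry of $G$, and the exponent in (1.3) is that of the $L^{3/2}\to L^3$ estimate for the Radon transform [16].

The exponent $\beta$ is the known benchmark for $C^\beta$ edges [9]. In $m$-term approximation it is attained by $\alpha$-curvelets, whose scaling is tuned to $\beta$ [12]. Here it is attained by two fixed frames, neither of which attains it alone when $\beta<2$. Fourier measurements with a single directional frame are studied in [1, 14].

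## 2 Matched weights and measurements

Let $\mathcal I$ be the disjoint union of the two index sets, let $M=|\mathcal I|$, and put

$$\Psi=\begin{pmatrix}\Psi_c\\ \Psi_w\end{pmatrix},\qquad\Gamma=\begin{pmatrix}0&G\\G^T&0\end{pmatrix}.$$

By (1.1), $\Gamma$ is symmetric, $\|\Gamma\|\le1$ and $\Gamma\Psi=\Psi$. Nothing else about the frames is used in this section. We write $P_E$ for the coordinate projection onto $E\subset\mathcal I$.

### 2.1 The design

Fix positive numbers $v_i,\pi_i$ for $i\in\mathcal I$, and put $r_i=v_i/\sqrt{\pi_i}$. We assume that, for some $\kappa\ge1$,

$$\kappa^2\Gamma_{ij}^2\le\pi_i\pi_j\quad\text{and}\quad r_j\le\kappa r_i\qquad\text{whenever }\Gamma_{ij}\ne0.\tag{2.1}$$

Errors and coefficient tails are measured by

$$\|h\|_v=\sum_{i\in\mathcal I}v_i|(\Psi h)_i|,\qquad\sigma_E(x)=\sum_{i\notin E}v_i|(\Psi x)_i|.$$

The design is given in Table 1, where $C_0$ is a sufficiently large absolute constant.

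| Input: $(v_i)$, $(\pi_i)$, and integers $d\ge1$ and $m\ge C_0dL\log M$, where $L=\lceil C_0\log M\rceil$. |
|---|
| 1) Draw independent $\delta_i\in\{0,1\}$ with $\mathbb P(\delta_i=1)=q_i:=\min\{1,L\pi_i\}$. |
| 2) Put $\Lambda'=\operatorname{diag}(v_i\delta_i/q_i)$ and $\operatorname{diag}(\Lambda_c,\Lambda_w)=\operatorname{diag}(v_i)+\Lambda'$. |
| 3) Draw $A\in\mathbb R^{m\times M}$ with independent $N(0,1/m)$ entries, and put $\Phi=\sqrt{dL}\,A\Lambda'\Psi$. |

Table 1: Weights and measurement matrix for the model (1.2).

The *load* of a set $E$ on an index $i$ is $\ell_i(E)=\sum_{j\in E}\Gamma_{ij}^2$. It is at most $1$. Starting from $E_0=E$, define

$$E_{k+1}=\{i\in\mathcal I:\ \ell_i(E_k)>(2\kappa)^{-2k-2}\pi_i\},\qquad k\ge0.\tag{2.2}$$

We call $E$ *peelable* if some $E_k$ is empty. All later sets are then empty too.

**Theorem 2.1** *Assume (2.1). Fix $x\in H$ and a peelable set $E$ with $\sum_{i\in E}\pi_i\le d$. With probability at least $0.9$, the design of Table 1 satisfies*

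$$\|u-x\|_v\le2(J(u)-J(x))+160\,\sigma_E(x)+16\|\Phi(u-x)\|_2\qquad\text{for all }u\in H.\tag{2.3}$$

*On this event, whenever $\|f-\Phi x\|_2\le\zeta$, every solution $u$ of (1.2) satisfies*

$$\|u-x\|_v\le160\,\sigma_E(x)+32\zeta.\tag{2.4}$$

Inequality (2.3) also covers the denoising model of [19]. Suppose that $\zeta>0$ and $u$ minimizes $\zeta J(u)+\frac12\|f-\Phi u\|_2^2$. With $t=\|f-\Phi u\|_2$ we have $2(J(u)-J(x))\le\zeta-t^2/\zeta$. Hence (2.4) holds with $81\zeta$ in place of $32\zeta$.

### 2.2 Proof of the recovery criterion

We first re-expand the atoms of $E$ in both frames, with small coefficients.

**Lemma 2.2** *If (2.1) holds and $E$ is peelable, there is a matrix $Y$ with $\Psi^TP_E=\Psi^TY$ such that $\tilde Y_{ij}=Y_{ij}r_j/r_i$ satisfies*

$$\sum_j\tilde Y_{ij}^2\le4\pi_i,\qquad|\tilde Y_{ij}|\le2\sqrt{\pi_i\pi_j}.$$

**Proof.** 1. For $j\in E$, let $l(j)$ be the smallest even $l\ge0$ with $j\notin E_{l+2}$. The sets $F_l=\{j\in E:l(j)=l\}$ partition $E$, and $F_l\subset E_l\setminus E_{l+2}$. Define

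$$Z_0=P_{F_0},\qquad Z_{k+1}=P_{E_{k+1}}\Gamma Z_k+P_{F_{k+1}},\qquad Y_k=(I-P_{E_{k+1}})\Gamma Z_k.$$

Since $Z_k=P_{E_k}Z_k$, these matrices vanish for large $k$. From $\Psi^T\Gamma=\Psi^T$ we get

$$\Psi^TZ_k=\Psi^T(Y_k+Z_{k+1}-P_{F_{k+1}}).$$

Summation over $k$ gives $\Psi^TP_E=\Psi^TY$ with $Y=\sum_kY_k$.

2. The two summands of $Z_{k+1}$ have disjoint sets of nonzero columns. Thus $\|Z_{k+1}\|^2\le\|Z_k\|^2+1$, and $\|Z_k\|^2\le k+1$.

Row $i$ of $Y_k$ vanishes if $i\in E_{k+1}$. Otherwise it equals $(P_{E_k}\Gamma\mathbf e_i)^TZ_k$, where by (2.2)

$$\|P_{E_k}\Gamma\mathbf e_i\|_2\le(2\kappa)^{-k-1}\sqrt{\pi_i}.\tag{2.5}$$

If $(Y_k)_{ij}\ne0$, then $i$ and $j$ are joined by a path of at most $k+1$ nonzero entries of $\Gamma$, so $r_j/r_i\le\kappa^{k+1}$. Row $i$ of $\tilde Y$ therefore has norm at most $\sqrt{\pi_i}\sum_k2^{-k-1}\sqrt{k+1}\le2\sqrt{\pi_i}$.

3. The columns of $Y$ outside $E$ vanish, so let $j\in F_l$. Then $Z_k\mathbf e_j=0$ for $k<l$, and $Z_l\mathbf e_j=\mathbf e_j$. The term $k=l$ contributes at most $\kappa|\Gamma_{ij}|\le\sqrt{\pi_i\pi_j}$ to $|\tilde Y_{ij}|$.

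For $k>l$ we use $j\notin E_{l+2}$ to obtain

$$\|Z_k\mathbf e_j\|_2^2\le\|P_{E_{l+1}}\Gamma\mathbf e_j\|_2^2=\ell_j(E_{l+1})\le\pi_j.$$

By (2.5), the term $k$ contributes at most $2^{-k-1}\sqrt{\pi_i\pi_j}$. Summation gives the second bound. □

**Lemma 2.3** *Under the same assumptions, with probability at least $1-2Me^{-L/4096}$,*

$$\sum_{j\in E}v_j|(\Psi h)_j|\le\tfrac14\|h\|_v+\|P_E\Lambda'\Psi h\|_1\qquad\text{for all }h\in H.$$

**Proof.** Let $E'=\{j\in E:q_j<1\}$. Since $\delta_j/q_j=1$ on $E\setminus E'$, it suffices to show that

$$X=\sup_{\|h\|_v\le1}\Big|\sum_{j\in E'}(1-\delta_j/q_j)\,v_j|(\Psi h)_j|\Big|$$

is at most $1/4$. Let $\eta_j$ be independent random signs. Put $y_j=\eta_j\delta_jv_j/q_j$ on $E'$ and $y_j=0$ elsewhere.

We use the contraction principle [15, Theorem 4.12]. For a bounded set $T$ of real vectors and a convex increasing function $F\ge0$, it gives

$$\mathbb E\,F\Big(\tfrac12\sup_{a\in T}\Big|\sum_j\eta_j|a_j|\Big|\Big)\le\mathbb E\,F\Big(\sup_{a\in T}\Big|\sum_j\eta_ja_j\Big|\Big).$$

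Symmetrization costs another factor $2$. Since $\langle y,\Psi h\rangle=\langle Yy,\Psi h\rangle$ by Lemma 2.2, we find for $t>0$

$$\mathbb E\,e^{tX}\le\mathbb E\exp\Big(4t\sup_{\|h\|_v\le1}|\langle y,\Psi h\rangle|\Big)\le\mathbb E\exp\big(4t\max_i|U_i|\big),\qquad U_i=\frac{(Yy)_i}{v_i}.$$

Here $U_i=\sum_{j\in E'}\eta_j\delta_ja_{ij}$ with $a_{ij}=\tilde Y_{ij}/(L\sqrt{\pi_i\pi_j})$. Lemma 2.2 yields $|a_{ij}|\le2/L$ and $\sum_jq_ja_{ij}^2\le4/L$. Using $\cosh s-1\le s^2$ for $|s|\le1$, we obtain

$$\mathbb E\,e^{sU_i}=\prod_{j\in E'}\big(1+q_j(\cosh(sa_{ij})-1)\big)\le e^{4s^2/L},\qquad|s|\le L/2.$$

Hence $\mathbb P(X>1/4)\le2M\exp(64t^2/L-t/4)$ for $t\le L/8$. Take $t=L/512$. □

**Proof of Theorem 2.1.** 1. Put $k=dL$ and $F=\{j\in E:\delta_j=1\}$. Write $J_E$ and $J_{E^c}$ for the parts of $J$ with indices in $E$ and outside $E$. For large $C_0$, the following events hold together with probability at least $0.95$:

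- The conclusion of Lemma 2.3 holds.
- We have $|F|\le2k$. This follows from Chernoff's inequality, since $\mathbb E|F|\le k$.
- We have $\frac12\|y\|_2^2\le\|Ay\|_2^2\le\frac32\|y\|_2^2$ for all $y$ with at most $386k$ nonzero entries. This is the restricted isometry property of Gaussian matrices with $m\ge C_0k\log M$ rows [11, Theorem 9.2].

Moreover, $\mathbb E\,J_{E^c}(x)=2\sigma_E(x)$. So $J_{E^c}(x)\le40\sigma_E(x)$ with probability at least $0.95$. Assume that all four events hold.

2. We argue as in [7]. Given $y\in\mathbb R^M$, split the complement of $F$ into blocks $B_1,B_2,\dots$ of size $384k$, in decreasing order of $|y_i|$. Then $\sum_{l\ge2}\|P_{B_l}y\|_2\le\|y\|_1/\sqrt{384k}$, and therefore

$$\|P_Fy\|_1\le2\sqrt k\,\|AP_{F\cup B_1}y\|_2\le2\sqrt k\,\|Ay\|_2+\tfrac18\|y\|_1.$$

With $y=\Lambda'\Psi h$ and Lemma 2.3, this gives

$$J_E(h)\le\tfrac14\|h\|_v+2\|P_Fy\|_1\le\tfrac14J(h)+4\|\Phi h\|_2.$$

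3. For $h=u-x$, the triangle inequality gives

$$J(u)-J(x)+2J_{E^c}(x)\ge J(h)-2J_E(h)\ge\tfrac12J(h)-8\|\Phi h\|_2.$$

Since $\|h\|_v\le J(h)$, this proves (2.3). A solution of (1.2) has $J(u)\le J(x)$ and $\|\Phi h\|_2\le2\zeta$, which proves (2.4). □

## 3 Incidences between wavelets and curvelets

From now on we make the following assumptions. An example is given in the Appendix.

Each atom is the periodization of a function on $\mathbb R^2$, denoted by the same symbol. It has a scale $R\in\{1,2,4,\dots\}$ and a center $z_p$ or $z_t$. A curvelet also has a unit direction $e_t$, and we put

$$|z|_t=R|z\cdot e_t|+R^{1/2}|z|.$$

**(A1)** The Fourier transform of an atom vanishes for $|\xi|>4R$ and, if $R>1$, for $|\xi|<R/4$. For a curvelet it also vanishes unless $|\xi\cdot e_t^\perp|\le CR^{1/2}$.

**(A2)** For every $a>0$,

$$|\psi_p(z)|\le C_aR\,(1+R|z-z_p|)^{-a},\qquad|\gamma_t(z)|\le C_aR^{3/4}(1+|z-z_t|_t)^{-a}.$$

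**(A3)** Fix a scale $R$ and extend the centers periodically. Each disc of radius $1/R$ contains at most $C$ wavelet centers. Each arc of length $R^{-1/2}$ contains at most $C$ distinct directions. Each unit ball of $|\cdot|_t$ contains at most $C$ centers of curvelets with direction $e_t$. Centers are counted with multiplicity.

There are thus $O(R^2)$ atoms of scale $R$, and $G_{tp}=0$ if the two scales differ by more than a factor $16$. Constants in $\lesssim$ and $\asymp$ may depend on those in (A1)–(A3). Put

$$\omega_t(z)=\sum_{\nu\in\mathbb Z^2}(1+|z+\nu-z_t|_t)^{-9},$$

and note that $\omega_t\lesssim1$.

**Lemma 3.1** *Let $R\ge1$ and $\rho(z,z')=1+R\operatorname{dist}_{\mathbb T^2}(z,z')$. Let $p$ and $t$ range over the atoms with scales in $[R/256,256R]$. For all $z,z'\in\mathbb T^2$ and $r\ge1$,*

$$G_{tp}^2\lesssim R^{-1/2}\omega_t(z_p),\tag{3.1}$$

$$\sum_{p:\,\rho(z,z_p)\le r}\omega_t(z_p)\lesssim r,\tag{3.2}$$

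$$\sum_t\omega_t(z)\,\omega_t(z')\lesssim\frac{R^{1/2}}{\rho(z,z')}.\tag{3.3}$$

*For all sets $S$ of such wavelets and $T$ of such curvelets,*

$$\sum_{t\in T,\ p\in S}G_{tp}^2\lesssim\big(R^{-1/2}|S||T|\big)^{2/3}.\tag{3.4}$$

Estimates like (3.1) appear in [10], and (3.3) is a tube count of the type used by Córdoba [8].

**Proof.** 1. Since $|w|_t\lesssim R|w|$, we have

$$(1+|z-z_t|_t)^{-a}\lesssim(1+|z_p-z_t|_t)^{-a}(1+R|z-z_p|)^a.\tag{3.5}$$

Inserting this into (A2), integrating and periodizing gives $|G_{tp}|\lesssim R^{-1/4}\omega_t(z_p)$. This implies (3.1).

2. For (3.2) we may assume $r\le2R$. A disc of radius $r/R$ contains $O(r)$ wavelet centers in each strip of width $1/R$ orthogonal to $e_t$. Now use $(1+|w|_t)^{-9}\lesssim(1+R|w\cdot e_t|)^{-2}(1+|w|)^{-3}$. The first factor is summable over the strips, and the second over the periodic copies of the disc.

3. For (3.3), fix one scale and one direction $e$, and let $z,z'\in\mathbb R^2$ and $w=z-z'$. By the triangle inequality and (A3), summation over the corresponding planar centers $y$ gives

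$$\sum_y(1+|z-y|_t)^{-9}(1+|z'-y|_t)^{-9}\lesssim(1+|w|_t)^{-6}\lesssim(1+R|w\cdot e|)^{-2}(1+R^{1/2}|w|)^{-4}.$$

The spacing of the directions yields

$$\sum_e(1+R|w\cdot e|)^{-2}\lesssim\min\{R^{1/2},\,1+(R^{1/2}|w|)^{-1}\}.$$

The total is therefore $\lesssim R^{1/2}(1+R|w|)^{-1}(1+|w|)^{-3}$. Summing over the periodic copies of $w$ proves (3.3).

4. Put $n_t=\sum_{p\in S}\omega_t(z_p)$. For every $p$ we claim that

$$\sum_{p'\in S}\omega_t(z_{p'})\rho(z_p,z_{p'})\gtrsim n_t^2.$$

If $n_t$ is below a suitable constant, this follows from $\rho\ge1$. Otherwise, by (3.2), at least half of the sum $n_t$ comes from indices with $\rho(z_p,z_{p'})\ge cn_t$.

Multiply the claim by $\omega_t(z_p)$, sum over $p\in S$ and over $t$, and apply (3.3). This gives

$$\sum_tn_t^3\lesssim\sum_{p,p'\in S}\rho(z_p,z_{p'})\sum_t\omega_t(z_p)\omega_t(z_{p'})\lesssim R^{1/2}|S|^2.$$

By Hölder's inequality, $\sum_{t\in T}n_t\lesssim R^{1/6}(|S||T|)^{2/3}$. Together with (3.1), this is (3.4). □

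Inequality (3.5) also shows that (A2) is preserved under convolution with a kernel $R_1^2K_0(R_1\,\cdot)$, where $K_0$ is a Schwartz function and $R_1\gtrsim R$.

## 4 Images that are sparse in both frames

Let $R\ge2$, and let $H=H_R$ correspond to the band $R\le|\xi|\le2R$. Then $M\asymp R^2$. Fix positive integers $s_c,s_w$ and define $D$ by (1.3). Write $s(i)=s_c$ for curvelets and $s(i)=s_w$ for wavelets, and choose $v_i=s(i)^{-1/2}$. Thus

$$\|h\|_v=\frac{\|\Psi_ch\|_1}{\sqrt{s_c}}+\frac{\|\Psi_wh\|_1}{\sqrt{s_w}}.$$

Let $\sigma(x)$ be the minimum of $\sigma_E(x)$ over all sets $E$ of at most $s_c$ curvelets and $s_w$ wavelets.

### 4.1 Recovery

**Theorem 4.1** *Let $D\ge1$. There is a design as in Table 1 with $m\lesssim D\log^2R$ that has the following property. For each $x\in H_R$, with probability at least $0.9$, all solutions of (1.2) with $\|f-\Phi x\|_2\le\zeta$ satisfy*

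$$\|u-x\|_v\le160\,\sigma(x)+32\zeta.$$

**Proof.** Let $C_1\ge1$ be the constant in (3.4). Take $\kappa=1$, $\pi_i=16C_1D/s(i)$ and $d=\lceil32C_1D\rceil$. By (3.1),

$$G_{tp}^2\lesssim R^{-1/2}=\frac{D^{3/2}}{s_cs_w}\le\frac{D^2}{s_cs_w}.$$

So (2.1) holds, after enlarging $C_1$ if necessary.

Let $E$ attain $\sigma(x)$. Then $\sum_{i\in E}\pi_i\le d$, and it remains to show that $E$ is peelable. Let $\alpha_k$ be the smallest number such that $E_k$ contains at most $\alpha_ks_c$ curvelets and $\alpha_ks_w$ wavelets. Then $\alpha_0\le1$.

Sum the inequality in (2.2) over the part of $E_{k+1}$ in the frame that determines $\alpha_{k+1}$. By (3.4),

$$4^{-k-1}\cdot16C_1D\,\alpha_{k+1}\le C_1D(\alpha_k\alpha_{k+1})^{2/3},\qquad\text{so}\qquad\alpha_{k+1}\le64^{k-1}\alpha_k^2.$$

Induction gives $\alpha_k\le64^{-k}$. Hence $E_k$ is eventually empty, and Theorem 2.1 applies. □

If all $q_i<1$, then $\mathbb E\|\Phi h\|_2^2\asymp\|h\|_2^2$. The noise term thus has its usual normalization.

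### 4.2 Lower bounds

A *scheme* is a random pair consisting of a linear map into $\mathbb R^m$ and a measurable decoder, chosen independently of the image. We call a scheme on $H_R$ *accurate* if, for each $x\in H_R$, its output $u$ from exact data satisfies $\|u-x\|_2\le R^2\sigma(x)$ with probability at least $0.9$.

This is a weak requirement. If $D\le\min\{s_c,s_w\}$, then $s_cs_w\le R^2$ and hence $\|h\|_2\le R\|h\|_v$. The scheme of Theorem 4.1 is then accurate for $R\ge160$.

**Theorem 4.2** *Let $0<\varepsilon<1$, let $R$ be sufficiently large, and let $R^\varepsilon\le D\le\min\{s_c,s_w\}$. Every accurate scheme satisfies the following.*

*(a) $m\ge R^{-\varepsilon}D$.*

*(b) If the measurements are real or imaginary parts of Fourier coefficients, then $m\ge R^{-\varepsilon}s_w$.*

*(c) If the decoder is (1.2) with $\zeta=0$, $\Lambda_c=\lambda_cI$ and $\Lambda_w=\lambda_wI$, where $\lambda_c,\lambda_w\ge0$ are not both zero, then $m\ge R^{-\varepsilon}\min\{s_c,s_w\}$.*

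Part (c) includes unweighted $\ell_1$ minimization in either frame alone. Its proof uses the idea of [18, Theorem 3.1].

**Proof.** Put $\tau=R^{\varepsilon/20}$, $b=\lfloor\tau^{-3}\sqrt D\rfloor$ and $\theta=D/s_w\le1$. Then $b\to\infty$ and $\theta\sqrt R=s_c/\sqrt D\ge1$. We call a quantity *negligible* if it is $O(\tau^{-a})$ for every $a$.

1. *A space of jointly sparse images.* Let $\varphi$ be a real Schwartz function with orthonormal integer translates and $\operatorname{supp}\hat\varphi\subset[-1,1]$, such as Meyer's scaling function. For $\nu\in\{1,\dots,b\}^2$ put

$$h_\nu(z)=\tfrac14\sqrt{2\theta}\,R\cos(3\pi Rz_1)\,\varphi(Rz_1/4-\nu_1)\,\varphi(\theta Rz_2/4-\nu_2).$$

These functions are orthonormal, with spectrum in

$$\Sigma=\{5R/4\le|\xi_1|\le7R/4,\ |\xi_2|\le\theta R/4\}.$$

They decay rapidly and are negligible outside the rectangle

$$Q=\{|z_1|\le8\tau b/R,\ |z_2|\le8\tau b/(\theta R)\},\qquad\operatorname{diam}Q\lesssim\frac D{s_c}R^{-1/2}\le R^{-1/2}.$$

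Apply a uniformly random rotation and a uniformly random translation in $[0,1]^2$, keeping the names $h_\nu,\Sigma,Q$, and periodize. The Gram matrix changes negligibly. So the $h_\nu$ span a random subspace $V\subset H_R$ of dimension $b^2$.

Only $O(\tau^2b^2/\theta)=o(s_w)$ wavelets have centers within $\tau/R$ of $Q$. Only $O(\theta\sqrt R)$ curvelet directions meet $\Sigma$. In each of these directions $Q$ has width $O(\tau b/R)$, so $O(\tau^2b)$ centers lie within $|\cdot|_t$-distance $\tau$ of $Q$. This gives $O(\tau^2b\,\theta\sqrt R)=o(s_c)$ curvelets. All other coefficients of unit vectors in $V$ are negligible, by (A1) and (A2).

Let $x$ be a standard Gaussian vector in $V$, independent of the scheme. With probability $1-o(1)$, we have $\|x\|_2\asymp b$ and $\sigma(x)$ is negligible. An accurate scheme therefore satisfies

$$\mathbb P(\|u-x\|_2\le R^{-2})\ge0.9-o(1).\tag{4.1}$$

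2. *Parts (a) and (b).* Condition on $V$ and on the scheme. If $V\cap\ker\Phi$ contains a unit vector $h$, then $\langle x,h\rangle$ is standard normal and independent of $\Phi x$. In this case the event in (4.1) has conditional probability at most $R^{-2}$.

If $m<R^{-\varepsilon}D=o(b^2)$, such an $h$ always exists. This proves (a).

A fixed frequency lies in $\Sigma$ with probability $O(\theta)$. Among $m<R^{-\varepsilon}s_w$ Fourier measurements, the expected number that do not vanish on $V$ is thus $O(m\theta)=o(b^2)$. So $h$ exists with probability $1-o(1)$. This proves (b).

3. *Part (c).* Suppose that $m<\tau^{-20}\min\{s_c,s_w\}$. Let $P$ be the orthogonal projection onto $(\ker\Phi)^\perp$. Then $Px$ is feasible in (1.2).

We have $|\hat h_\nu|^2\lesssim(\theta R^2)^{-1}1_\Sigma$. Averaging first over translations and then over rotations gives $\mathbb E\langle h_\nu,y\rangle^2\lesssim R^{-2}\|y\|_2^2$ for each fixed $y$. Hence $\mathbb E\|Px\|_2^2\lesssim mb^2R^{-2}$. With probability $1-o(1)$ it follows that

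$$\|\Psi Px\|_1\le\tau b\sqrt m\le\tau^{-9}b\sqrt{\min\{s_c,s_w\}}.\tag{4.2}$$

Now condition on $V$. The set $\Sigma$ contains $O(\theta R^2)$ integer points, and $|\hat\psi_p|\lesssim1/R$. So $\langle x,\psi_p\rangle$ has variance $O(\theta)=O(D/s_w)$. Up to a negligible term, $\langle x,\gamma_t\rangle$ has variance at most

$$\int_Q\gamma_t^2\lesssim R^{1/2}\operatorname{diam}Q\lesssim D/s_c.$$

A Gaussian union bound now shows that, with probability $1-o(1)$ and for $\bullet\in\{c,w\}$,

$$\|\Psi_\bullet x\|_1\ge\frac{\|x\|_2^2}{\|\Psi_\bullet x\|_\infty}\gtrsim b^2\sqrt{\frac{s_\bullet}{D\log R}}\gtrsim\tau^{-4}b\sqrt{s_\bullet}.\tag{4.3}$$

By (4.2) and (4.3), $J(u)\le J(Px)\le\frac12J(x)$. Consequently,

$$(\lambda_c+\lambda_w)\sqrt M\,\|u-x\|_2\ge J(u-x)\ge\tfrac12J(x)\ge\tfrac12(\lambda_c+\lambda_w)\|x\|_2.$$

Thus $\|u-x\|_2\gtrsim b/R$ with probability $1-o(1)$, contradicting (4.1). □

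**Remark.** In step 3, the vector $h=x-Px\in\ker\Phi$ satisfies $\sigma(h)=o(\|h\|_v)$. So, under the assumptions of Theorem 4.2, no matrix with fewer than $R^{-\varepsilon}\min\{s_c,s_w\}$ rows admits the bound of Theorem 4.1 for all images simultaneously.

## 5 Images with $C^\beta$ edges

Let $1<\beta\le2$. We consider images

$$x=g_0+g_11_B,\qquad g_0,g_1\in C^\infty(\mathbb T^2),\tag{5.1}$$

where $B\subset(0,1)^2$ is bounded by a simple closed unit-speed curve $\chi$. The curve has length at most $K$ and satisfies $|\chi'(s)-\chi'(s')|\le K|s-s'|^{\beta-1}$.

Such an image is not band-limited, so we apply a low-pass filter $\Theta$ before $\Phi$. The entries of $\Phi\Theta x$ are still $m$ nonadaptive linear measurements of $x$.

### 5.1 Recovery

**Theorem 5.1** *Let $0<\varepsilon<1$. For every sufficiently large $m$ there are a space $H$ of dimension $O(m^4)$, a low-pass filter $\Theta$ with range in $H$, and a design as in Table 1 with $m$ measurements, all independent of $\beta$ and $K$, with the following property.*

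*Let $x$ be as in (5.1), and let $m\ge m_0$. With probability at least $0.9$, all solutions of (1.2) with $\|f-\Phi\Theta x\|_2\le\zeta$ satisfy*

$$\|u-x\|_{L^1}\le m^{-\beta+\varepsilon}+C\zeta.$$

*Here $C$ depends only on the frames. The threshold $m_0$ also depends on $\varepsilon,\beta,K$ and on bounds for finitely many derivatives of $g_0,g_1$.*

If $|x|\le a$, then clipping $u$ to $[-a,a]$ gives a squared $L^2$ error of at most $2a\|u-x\|_{L^1}$.

**Proof.** 1. *Parameters.* Put $n=\lfloor m^{1/(1+\varepsilon/3)}\rfloor$ and $\tau=n^{\varepsilon/50}$. We assume that $n$ is large, and again call quantities of size $O(\tau^{-a})$ for every $a$ negligible.

Let $H$ correspond to the disc $|\xi|\le2n^2$. Let $\Theta$ have the multiplier $\vartheta(\xi/n^2)$, where $\vartheta$ is smooth and radial, equals $1$ on the unit disc, and vanishes for $|\xi|\ge2$. Since $x$ has bounded variation, $\|x-\Theta x\|_{L^1}\lesssim n^{-2}$.

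For atoms of scale $R\le8n^2$ we choose

$$v_p=\frac1R,\qquad v_t=\frac1{nR^{1/4}},\qquad\pi_p=\tau^{10}\frac nR,\qquad\pi_t=\tau^{10}\frac{R^{1/2}}n,\tag{5.2}$$

and we put $d=\lceil\tau^{15}n\rceil$. Then $m\ge C_0dL\log M$. In both frames $r_i=\tau^{-5}(nR)^{-1/2}$. Together with (3.1), this gives (2.1) with $\kappa=4$. The wavelet expansion and $\|\psi_p\|_{L^1}\lesssim1/R$ show that $\|h\|_{L^1}\lesssim\|h\|_v$ on $H$.

By Theorem 2.1, it now suffices to find a peelable set $E$ with

$$\sum_{i\in E}\pi_i\le d,\qquad\sigma_E(\Theta x)\lesssim\tau^5n^{-\beta}\log n.\tag{5.3}$$

Indeed, the last quantity is $o(m^{-\beta+\varepsilon})$.

The set $E$ will contain all atoms of scale $R\le\tau$, so let $R>\tau$ in steps 2 and 3. We move $\Theta$ onto the atoms, which preserves (A1) and (A2). The coefficients of smooth functions are negligible at these scales. We also note that $\chi$ consists of $O(1)$ arcs on which the tangent turns by less than $1/2$. Its length inside any disc of radius $r$ is therefore $O(r)$.

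2. *Wavelet coefficients.* Let $S_R$ be the set of wavelets of scale $R$ with centers within $\tau/R$ of the curve. Then

$$|S_R|\lesssim\tau^2R,\qquad\#\{p\in S_R:\rho(z,z_p)\le r\}\lesssim\tau^3r\quad(r\ge1).\tag{5.4}$$

All wavelet coefficients of scale $R$ are $O(1/R)$. Those outside $S_R$ are negligible, because $x$ agrees with $g_0$ or with $g_0+g_1$ on the disc of radius $\tau/R$ around $z_p$.

3. *Curvelet coefficients.* We treat the integer translates of a planar curvelet as separate atoms. A periodic curvelet is selected below if one of its translates is selected.

Truncating $g_1$ to frequencies $|\xi|\le R^{1/2}$ causes a negligible error. The product of the truncated function with $\Theta\gamma_t$ satisfies (A2). On its spectrum, $|\xi\cdot e_t|\asymp R$ and $|\xi\cdot e_t^\perp|\lesssim R^{1/2}$. By the observation after Lemma 3.1, the product equals $\partial_{e_t}F_t$ for a function $F_t$ with the same spectrum and

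$$|F_t(z)|+R^{-1}|\nabla F_t(z)|\le C_aR^{-1/4}(1+|z-z_t|_t)^{-a}.$$

Put $k=\max\{n,R^{1/\beta}\}$, so that $k\ge R^{1/2}$ and $k^{1-\beta}\le k/R$. Cover the parameter circle, with bounded overlap, by $O(k)$ intervals $I$ of length $\asymp1/k$ with midpoints $s_I$. Let $(\eta_I)$ be a subordinate partition of unity with $|\eta_I^{(a)}|\le C_ak^a$. By the divergence theorem, the coefficient equals $\pm\sum_Ic_{t,I}$ up to negligible terms, where

$$c_{t,I}=\int F_t(\chi(s))\,\big(e_t^\perp\cdot\chi'(s)\big)\,\eta_I(s)\,ds.$$

Call $t$ *near* $I$ if $|\chi(s_0)-z_t|_t\le\tau$ for some $s_0\in I$. The remaining pairs make a negligible total contribution.

Put $\phi=|e_t\cdot\chi'(s_I)|$. On $I$ the tangent varies by $O(k/R)$, so $\chi(I)$ has $|\cdot|_t$-length $O(1+R\phi/k)$. Each direction therefore has $O(\tau^2(1+R\phi/k))$ curvelets near $I$. For $\phi_0\ge k/R$, there are $O(\phi_0R^{1/2})$ directions with $\phi\le\phi_0$.

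*Tangential curvelets.* Let $T_{R,I}$ consist of the curvelets near $I$ with $\phi\le\tau k/R$. Since $|c_{t,I}|\lesssim R^{-1/4}/k$, we have

$$|T_{R,I}|\lesssim\tau^4kR^{-1/2},\qquad\sum_I\sum_{t\in T_{R,I}}|c_{t,I}|\lesssim\tau^4kR^{-3/4}.\tag{5.5}$$

*Transversal curvelets.* Let $t$ be near $I$ with $\phi>\tau k/R$. Then $|e_t\cdot\chi'|\ge\phi/2$ on $I$. In $c_{t,I}$, replace $\chi$ by its tangent line $\chi_0$ at $s_0$. The function $s\mapsto F_t(\chi_0(s))$ has only frequencies of modulus at least $cR\phi-CR^{1/2}\gtrsim\tau k$. Its integral against $\eta_I$ is thus negligible.

To bound the error of this replacement, put $w=4\tau/(R\phi)\ge1/R$. For $|s-s_0|\ge w$ both integrands are negligible. For $|s-s_0|<w$ they differ by

$$O(R^{3/4}w^\beta+R^{-1/4}w^{\beta-1})=O(R^{3/4}w^\beta).$$

Hence $|c_{t,I}|\lesssim\tau^3R^{3/4}(R\phi)^{-1-\beta}$.

The number of these pairs $(t,I)$ with $\phi\asymp\phi_0$ is $O(\tau^2R^{3/2}\phi_0^2)$. They contribute $O(\tau^5R^{1/4}(R\phi_0)^{1-\beta})$. Summing over dyadic $\phi_0\ge k/R$ gives

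$$\sum_I\sum_{t\notin T_{R,I}}|c_{t,I}|\lesssim\tau^5R^{1/4}k^{1-\beta}.\tag{5.6}$$

4. *The set $E$.* Let $E$ consist of all atoms of scale $R\le\tau$, together with the sets $S_R$ and $T_{R,I}$ for $\tau<R\le n^\beta$. At these scales $k=n$. By (5.2), (5.4) and (5.5), each scale contributes $O(\tau^{14}n)$ to $\sum_{i\in E}\pi_i$. This proves the first part of (5.3).

Next, each scale contributes $O(\tau^5n^{-\beta})$ to $\sigma_E(\Theta x)$. For the terms in (5.6), this follows from $v_tR^{1/4}k^{1-\beta}\le n^{-\beta}$. If $R>n^\beta$, we must also include $S_R$ and the sets $T_{R,I}$. The former contributes $O(\tau^2/R)$. Since $R=k^\beta$, the latter contribute $O(\tau^4k^{1-\beta}/n)$ by (5.5). This proves the second part of (5.3).

5. *The set $E$ is peelable.* We show that $E_2=\emptyset$. A wavelet of scale $R\le n$ has $\pi_p\ge\tau^{10}$, so it belongs to neither $E_1$ nor $E_2$. Let $p$ have scale $R>n$. Only scales within a factor $256$ of $R$ enter the estimates below.

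For $t\in T_{R',I}$ with $R'\asymp R$ we have $|\chi(s_I)-z_t|_t\lesssim\tau$, and so $\omega_t(\chi(s_I))\gtrsim\tau^{-9}$. Combining (3.3) with the cardinality bound in (5.5) gives

$$\sum_{t\in T_{R',I}}\omega_t(z_p)\lesssim\frac{\tau^9R^{-1/2}}{1/n+\operatorname{dist}(z_p,\chi(s_I))}\qquad(R'\le n^\beta).$$

A disc of radius $r$ contains $O(1+nr)$ of the points $\chi(s_I)$. Summing over $I$ and using (3.1), we get

$$\ell_p(E)\lesssim\tau^9\frac nR\log n=o(\pi_p).$$

So $E_1$ contains no wavelets, and consequently $E_2$ contains no curvelets.

Finally, every $t\in E_1$ satisfies $\ell_t(E)>\pi_t/64$. By (3.1), (3.3) and (5.4),

$$\ell_p(E_1)\le64\sum_tG_{tp}^2\frac{\ell_t(E)}{\pi_t}\lesssim\frac n{\tau^{10}R}\sum_{R'\asymp R}\ \sum_{p'\in S_{R'}}\frac1{\rho(z_p,z_{p'})}\lesssim\frac{n\log n}{\tau^7R}=o(\pi_p).$$

Thus $E_2$ contains no wavelets either. □

### 5.2 Comparison with one frame and optimality

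**Proposition 5.2** *Consider the images $x=1_B$ in (5.1), with $K$ at least a suitable absolute constant, and let $m$ be large.*

*(a) Let $1<\beta<2$. For some such image, the sum of the squared wavelet coefficients outside the $m$ largest is $\gtrsim m^{-1}$. For some such image, the corresponding curvelet sum is $\gtrsim m^{-2\beta/(4-\beta)}$.*

*(b) Let $1<\beta\le2$ and $a\ge1$. Suppose that a scheme has the following property for each such image, with probability at least $1/2$: we have $\|\Phi x\|_2\le m^a$, and all data within distance $m^{-a}$ of $\Phi x$ are decoded with $L^1$ error at most $\Delta$. Then $\Delta\gtrsim(m\log m)^{-\beta}$, with a constant depending on $a$.*

The scheme of Theorem 5.1 is stable in the sense of (b), with $a=4$. Indeed, on the event used in its proof we have $\|A\|\lesssim\sqrt M\lesssim n^2$, and $\|\Lambda'\|\lesssim n$.

**Proof.** We use a hypercube of boundary perturbations, as in [9]. Fix a smooth convex domain whose upper boundary contains $[\frac14,\frac34]\times\{\frac12\}$. Fix a nonzero smooth function $0\le g\le1$ supported in $(0,1)$. For $n\in4\mathbb N$ and $R=n^\beta$, let $b_i$ be the indicator function of

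$$\{z:\ 0<z_2-\tfrac12\le R^{-1}g(nz_1-i)\},\qquad n/4\le i<3n/4.$$

Attaching any collection of these bumps gives an admissible image, and $\|b_i\|_{L^1}\asymp(nR)^{-1}$.

(a) On $U=[\frac n{40},\frac n{20}]\times[\frac R{40},\frac R{20}]$ we have $|\hat b_i|\gtrsim(nR)^{-1}$. Averaging over signs, we find $y=\sum_i\pm b_i$ with

$$\sum_{\xi\in U\cap\mathbb Z^2}|\hat y(\xi)|^2\gtrsim1/R.$$

In either frame, the coefficients of $y$ belonging to atoms whose spectrum meets $U$ therefore have energy $\gtrsim1/R$. These atoms have scale $\asymp R$. Since $\beta<2$, the curvelets among them satisfy $|e_t\cdot(1,0)|\asymp n/R$ for large $n$.

Now $|y|\le1$, and $y$ is supported in a horizontal strip of height $1/R$. For these atoms, (A2) gives

$$|\langle y,\psi_p\rangle|\lesssim R^{-1},\qquad|\langle y,\gamma_t\rangle|\lesssim n^{-1}R^{-1/4}.$$

Removing $2m$ coefficients thus leaves energy $\gtrsim1/R$, provided that $m\le cR$ for wavelets and $m\le cn^2R^{-1/2}=cR^{(4-\beta)/(2\beta)}$ for curvelets. Choose the smallest admissible $n$ in each case. Since $y$ is the difference of two admissible images, one of them has the stated tail.

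(b) By the Varshamov–Gilbert bound, there are at least $e^{cn}$ admissible images with mutual $L^1$ distances at least $cn^{-\beta}$. The ball of radius $m^a$ in $\mathbb R^m$ has an $m^{-a}$-net with at most $(3m^{2a})^m$ points.

Suppose that $2\Delta<cn^{-\beta}$. For each realization of the scheme, a net point is decoded to within $\Delta$ of at most one of these images. Averaging gives $\frac12e^{cn}\le(3m^{2a})^m$. This fails for a suitable $n\asymp m\log m$. □

## 6 Conclusions

With weights matched to the measurements, the curvelet-wavelet model of [19] can recover an image from far fewer measurements than its sparsity in either frame. For jointly sparse images in one frequency band, the required number is $(s_cs_w/\sqrt R)^{2/3}$ up to factors $R^\varepsilon$, in the range of Theorem 4.2. For smooth images with a $C^\beta$ edge, $1<\beta\le2$, the model attains the optimal stable exponent up to $\varepsilon$, without knowledge of $\beta$.

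These results are asymptotic, and we have not optimized the constants. They do not explain the experiments in [19], which use Fourier measurements and scalar weights. For the class of Theorem 4.2, either choice rules out a polynomial gain in the worst case. It remains open whether the loss $m^\varepsilon$ in Theorem 5.1 can be replaced by a power of $\log m$, and whether the weights can be chosen deterministically.

## A Appendix: Band-limited wavelets and curvelets

We give frames satisfying (A1)–(A3), using the wrapping idea of [4].

Let $W$ be a smooth, real, compactly supported window. Suppose that no two distinct integer points of its support are congruent modulo $k_1\mathbb Z\times k_2\mathbb Z$. Consider the periodizations of the functions with Fourier transforms

$$(k_1k_2)^{-1/2}W(\xi)e^{-2\pi i\xi\cdot z},\qquad z\in(k_1^{-1}\mathbb Z\times k_2^{-1}\mathbb Z)/\mathbb Z^2.\tag{A.1}$$

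By discrete orthogonality, their frame operator is the Fourier multiplier $W^2$.

Choose smooth radial windows with $\sum_RW_R^2=1$. Here $W_1$ is supported in $|\xi|<2$, and for $R\ge2$ the $W_R$ are dilates of one function, supported in $R/2<|\xi|<2R$. The wavelets are given by (A.1) with $W=W_R$ and $k_1=k_2=4R$.

The curvelets of scale $1$ are the wavelets of that scale, with any direction. For $R\ge2$, split $W_R^2$ by a smooth quadratic partition of unity into $8\lceil R^{1/2}\rceil$ equally spaced angular sectors. If the central direction of a sector is within $\pi/4$ of the first axis, each vertical line meets the sector in a set of diameter $O(R^{1/2})$. We may then use (A.1) with $k_1=4R$ and $k_2=C\lceil R^{1/2}\rceil$ for a large integer $C$. For the other sectors we interchange $k_1$ and $k_2$. Finally, we replace each atom by its real and imaginary parts.

Both families are Parseval frames of real $L^2(\mathbb T^2)$. Conditions (A1) and (A3) hold by construction. The windows are smooth bumps on boxes of size $R\times R$ and $R\times R^{1/2}$, respectively, so (A2) follows by integration by parts.
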